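# A Short Proof for the De Simone–Jünger Facets of the Two-Connected Planar Spanning Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Simone and Jünger showed that a subdivision of $K_5$ or $K_{3,3}$ on $n$ vertices, with every edge subdivided at least once, gives rise to a facet of the two-connected planar spanning subgraph polytope of $K_n$. We give a short, self-contained proof that treats both graphs at once and rests on a single construction.

**Keywords:** Planarity, two-connectivity, Kuratowski subdivisions, facets.

## 1 Introduction

We use standard terminology for graphs [2] and polyhedra [6]. All graphs are simple and undirected. A graph with at least three vertices is *two-connected* if it stays connected after the deletion of any one vertex. This property is preserved by subdividing an edge, by adding an edge, and by joining two distinct vertices with a path whose inner vertices are new. A *subdivision* of a graph $\Gamma$ is obtained by replacing its edges with internally disjoint paths, possibly of length one; these paths are the *branches*. To *suppress* an inner vertex of a branch is to delete it and join its two neighbours. For an edge set $F$ we write $x(F)=\sum_{e\in F}x_e$.

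Call a subgraph of $K_n$ *feasible* if it is spanning, planar and two-connected, and let $P(K_n)$ be the convex hull of the incidence vectors of the feasible subgraphs. Motivated by graph drawing, Mutzel [5] studied this polytope and derived facets of it from two larger polytopes: that of the planar subgraphs (see [3]) and that of the two-connected spanning subgraphs (see [7]). De Simone and Jünger [1] then found two classes of facet-defining inequalities that are valid for neither of the larger polytopes. One class comes from $K_5$ and the other from $K_{3,3}$.

Their proof for $K_5$ determines the coefficients of an equation satisfied by all points of the face. It finds the zero coefficients by adding, deleting and exchanging edges. It then shows that the other coefficients are equal by linking them through two further families of graphs. The graphs involved are exhibited in figures, and the case of $K_{3,3}$ is left as an analogous argument. We know of no other proof.

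The purpose of this note is to prove both results more simply. The main simplification is to move a subdivision vertex out of its own branch and onto a path hanging in an adjacent face. From there it can be joined to any vertex of its old branch, so all these edges are handled together, with no exchanges. The linking argument also disappears, because each edge with a nonzero coefficient needs only one graph.

We take from [1] the white and black vertices, the idea of redirecting one end of a branch, and the comparison of graphs that differ in one edge. Our drawing uses the well-known fact that deleting two adjacent vertices from $K_5$ or $K_{3,3}$ leaves a cycle, which is also central to Makarychev's proof of Kuratowski's theorem [4]. The concluding linear algebra is standard. No result of these papers is assumed; we only use that subdivisions of $K_5$ and $K_{3,3}$ are not planar.

## 2 Facets from subdivided $K_5$ and $K_{3,3}$

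Let $\Gamma$ be $K_5$ or $K_{3,3}$, and let $G$ be a subdivision of $\Gamma$ in which every edge is subdivided at least once. The vertices of $\Gamma$ are *white* and the other vertices of $G$ are *black*. For an edge $ij$ of $\Gamma$, let $B_{ij}$ be the nonempty set of black vertices on the branch $ij$. Let $K_n$ be the complete graph on the vertices of $G$; every $n\ge 15$ occurs for either choice of $\Gamma$. Put

$$F=\{uv : u \text{ is black and } v \text{ is not on the branch of } G \text{ containing } u\}.$$

Thus an edge of $K_n$ is outside $F$ exactly when its ends are both white or lie on a common branch of $G$. This is the set called $F$ in [1] when $\Gamma=K_5$, and $F'$ when $\Gamma=K_{3,3}$. The following statement therefore comprises Theorems 1 and 2 of [1].

**Theorem 1** (De Simone and Jünger). *Let $G$ be a subdivision of $K_5$ or $K_{3,3}$ in which every edge is subdivided at least once, and let $K_n$ and $F$ be as above. Then $x(F)\ge 1$ defines a facet of $P(K_n)$.*

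**Proof.** We begin with validity. Let $H$ be a two-connected spanning subgraph of $K_n$ with no edge in $F$. For an edge $ij$ of $\Gamma$, take a component of $H[B_{ij}]$. Its only possible neighbours outside itself are $i$ and $j$, and by two-connectivity both are neighbours. So $H$ has an $i$–$j$ path with all inner vertices in $B_{ij}$. Together these paths form a subdivision of $\Gamma$, and $H$ is not planar. Hence $x(F)\geq 1$ is valid.

Call a feasible graph *tight* if it has exactly one edge in $F$. Our tight graphs come from the following observation.

> $(*)$ *Let $ij$ be an edge of $\Gamma$, let $S$ be a subdivision of $\Gamma-ij$, and let $A$ be a branch of $S$ that avoids $j$. Attach at $i$ a path of one or more new vertices, and join its last vertex to one or more vertices of $A$ other than $i$. The resulting graph is planar and two-connected.*

Indeed, $\Gamma-i-j$ is a cycle on which each of $i$ and $j$ has at least two neighbours. So $\Gamma-ij$ is two-connected, and hence so is the resulting graph. Draw $S$ with $i$ inside the subdivided cycle and $j$ outside. The branches at $i$ cut the inside into faces, each with $i$ on its boundary. The branch $A$ is part of the cycle or ends at $i$, so it lies on the boundary of one of these faces. Draw the new path and the edges from its last vertex in that face. This proves $(*)$.

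We now go through the edges of $K_n$.

(a) *Every edge of $F$ lies in a tight graph.* Let the edge be $uv$, with $u\in B_{ij}$ and $v$ not on the branch $ij$. A branch through $v$ cannot contain both $i$ and $j$; say it avoids $j$. To $G-B_{ij}$ attach a path that starts at $i$ and runs through all of $B_{ij}$, with $u$ last, and join $u$ to $v$. This graph is feasible by $(*)$, and $uv$ is its only edge in $F$.

(b) *For every edge $e\notin F$ there is a tight graph $H$, not containing $e$, such that $H+e$ is tight.*

Suppose that $e=iv$ has two white ends. Choose a neighbour $j\ne v$ of $i$ in $\Gamma$. Some branch through $v$ avoids $j$, so the construction in (a), with any $u\in B_{ij}$, gives a tight graph $H$. No two white vertices are adjacent in $H$, and $e$ can be drawn alongside the new $i$–$v$ path, whose inner vertices have degree two.

Otherwise $e=uw$, where $u\in B_{kl}$ and $w$ is on the branch $kl$; name the ends of this branch so that $w\neq k$. Choose an edge $ij$ of $\Gamma$ disjoint from $kl$, and obtain $S$ from $G-B_{ij}$ by suppressing $u$. Attach to $S$ a path that starts at $i$, runs through all of $B_{ij}$, and then ends at $u$. Joining $u$ to $k$ gives a graph $H$, and joining $u$ to both $k$ and $w$ gives $H+e$. Both are feasible by $(*)$, applied to the branch $kl$ of $S$. In both, the only edge in $F$ is the one from $B_{ij}$ to $u$. This proves (b).

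Let $L$ be the linear span of the incidence vectors of the tight graphs. By (b), $L$ contains the unit vector of every edge outside $F$. Subtracting such unit vectors from the incidence vectors of the graphs in (a), we obtain the unit vector of every edge in $F$. Hence the face $x(F)=1$ contains $\binom n2$ linearly independent, and so affinely independent, points. The face is proper, since a spanning wheel with a black hub is feasible and has at least three spokes in $F$. Therefore it is a facet. ∎
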